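# Adaptive Influence Maximization: How Many Rounds of Feedback Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization with multiple activations (Adaptive-IMMA), a user may decline to be a seed and can be asked again at a higher cost. Guo and Wu gave a policy with ratio $1-1/e$ under an expected knapsack constraint, and a sampled version with ratio $1-e^{-1+\varepsilon}$. Both wait for the outcome of every trial before starting the next one. In this paper, we determine up to a constant factor how much of this waiting is necessary. We give a polynomial-time policy that achieves $1-e^{-1+\varepsilon}$ in only $O(1/\varepsilon)$ rounds, under the same constraint and against the same fully sequential optimum. The number of rounds does not depend on the network, the budget or the costs. We also construct instances on which no $r$-round policy, whatever its running time, has ratio above $1-1/e-1/(1000r)$. Thus the best ratio attainable in $r$ rounds is $1-1/e-\Theta(1/r)$.

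## 1 Introduction

A campaign on a social network recruits a few users and relies on them to influence the others. Kempe *et al.* [15] formalized the choice of these users as influence maximization (IM). In the adaptive version of Golovin and Krause [11], each cascade is observed before the next seed is chosen. Guo and Wu [12] added that a user may refuse and may be approached again. For this Adaptive-IMMA problem, their greedy policy has ratio $1-1/e$, and its implementation by sampling has ratio $1-e^{-1+\varepsilon}$.

The problem contains maximum coverage, so no better constant is expected in polynomial time [9]. The weakness of the guarantee lies elsewhere. After each offer, the policy waits for the answer and for the whole cascade, so a campaign with thousands of offers needs thousands of waiting periods. Adaptive submodularity alone cannot reduce this to a constant, because general adaptive submodular objectives need $\Omega(\log n)$ rounds for any constant ratio [8].

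We show that the structure of the independent cascade model can. Our policy divides the budget into $r$ equal parts. In each round, it solves a concave program and executes a random batch of trials. Its ratio against the fully sequential optimum is $1-e^{-1+366/r}$ (Theorem 2). With sampling, it recovers the guarantee $1-e^{-1+\varepsilon}$ of [12] in $\lceil 732/\varepsilon\rceil$ rounds and polynomial time (Theorem 3). The main tool is an inequality valid on every directed graph: a non-adaptive batch that spends a fraction $\delta$ of the budget of an adaptive policy can obtain a fraction $\delta-O(\delta^2)$ of its spread (Theorem 1).

Besides, we prove that the rate is optimal. Every policy with worst-case ratio $1-1/e-\varepsilon$ needs at least $1/(1000\varepsilon)$ rounds (Theorem 4). In particular, no fixed number of rounds attains $1-1/e$ exactly.

## 2 Related Work

**Adaptive influence maximization:** The sequential ratio $1-1/e$ is due to [11], and [12] extended it to repeated trials. Han *et al.* [13] and Huang *et al.* [14] made adaptive seeding scalable with the reverse reachable sets of Borgs *et al.* [3]. They allow batches, but their benchmark uses the same batch size.

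**Policies with few rounds:** For adaptive monotone and adaptive submodular functions under a cardinality constraint, Esfandiari *et al.* [8] obtained $1-1/e-\varepsilon$ against the sequential optimum in $O(\log n\log k)$ rounds. This is the closest earlier result. Tang and Yuan [17] studied partially adaptive policies under a knapsack constraint, with smaller ratios.

**Adaptivity gaps:** The loss of a single round was bounded on special graphs by Chen and Peng [4], and by $\lceil n^{1/3}\rceil$ on general graphs by D'Angelo *et al.* [5]. De Azevedo and Hennebelle [6] obtained new upper bounds from percolation inequalities and from a depletion argument over several rounds. They also showed that the gap exceeds $e/(e-1)$.

**Techniques:** Comparing a policy with a Poisson sample of its marginals goes back to Asadpour and Nazerzadeh [2]. Optimizing the concave outcome of Poisson rounding is the convex rounding of Dughmi *et al.* [7]. Section 4 uses several classical devices: the ghost field of percolation theory, the cluster conditioning behind the van den Berg–Kesten inequality, the martingale proof of Harris's inequality, and a Garsia-type energy estimate. Lyons's second-moment theorem for percolation on trees [16] suggested the form of Lemma 3.

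To our knowledge, none of these works approaches $1-1/e$ on general networks in a number of rounds independent of the instance, or determines the dependence on $\varepsilon$.

## 3 Problem Formulation

### 3.1 Influence Model and Realization

The network is a directed graph $G=(V,E)$ with $n$ users and $m$ edges. Each edge $e$ is live with probability $p_e$ and dead otherwise. User $u$ has trials $\langle u,1\rangle,\dots,\langle u,\boldsymbol b(u)\rangle$, where $\boldsymbol b(u)\ge0$. They must be executed in order, each succeeds with probability $\beta_u$, and their costs satisfy $0<c(\langle u,1\rangle)\le c(\langle u,2\rangle)\le\cdots$. We write $N=\sum_u\boldsymbol b(u)$.

All edges and trials are independent, and a *realization* fixes their states. A user is *active* if she is reachable along live edges from a user with a successful executed trial. Under full-adoption feedback, a policy sees the outcomes of its trials and the states of all edges leaving active users.

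### 3.2 Problem Definition

As in [12], a randomized policy is *feasible* if, for every realization, its cost averaged over its own randomness is at most $k$. Let $f_{avg}(\pi)$ be the expected number of active users under $\pi$. Let $\pi^*$ be an optimal feasible policy that receives feedback after every trial.

**Definition 1 ($r$-Round Policy).** An $r$-round policy executes at most $r$ batches of trials. It pays for every trial in a batch and receives feedback only between batches.

**Problem 1 ($r$-Round Adaptive-IMMA).** Find a feasible $r$-round policy $\pi$ that maximizes $f_{avg}(\pi)/f_{avg}(\pi^*)$.

## 4 The Properties

In this section, we compare adaptive and non-adaptive seeding for a single target. Trials will be represented by extra nodes in Section 5.

### 4.1 Exploration of a Reverse Reachable Set

Let $H$ be a finite directed graph with independent edge states $\omega$, and fix a target node $v$. Let $R$ be the set of nodes with a live path to $v$, and let $R^{-e}$ be this set when edge $e$ is deleted.

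A *seeding rule* picks distinct nodes one at a time. Its active set $A_i$ consists of the nodes reachable from its first $i$ seeds. Its next decision depends only on private randomness and on the edges leaving nodes of $A_i$. The rule *wins* if it picks a node of $R$, and the first such node is the *winning seed*. Let $q$ be the probability of winning, and let $x(u)$ be the probability that $u$ is picked.

Fix node weights $y\ge0$, write $y(S)=\sum_{u\in S}y(u)$, and put $g=1-e^{-y(R)}$. Let $D_eg\ge0$ be the value of $g$ with $e$ live minus its value with $e$ dead.

**Definition 2 (Exploration).** An exploration starts from $T=\{v\}$. At step $t$, it reveals a new edge $e_t=(u_t,z_t)$ with $z_t\in T$ and $u_t\notin T$, chosen deterministically from the earlier outcomes. It adds $u_t$ to $T$ if $e_t$ is live. It stops when no such edge remains, and then $T=R$.

Let $\mathcal F_t$ be the information after $t$ steps. We write $\mathbb E_t^1,\Pr_t^1$ for conditioning on $\mathcal F_{t-1}$ and setting $e_t$ live, and $\mathbb E_t^0,\Pr_t^0$ for setting it dead. Let $W_t$ be the event that the rule wins with a seed outside $R^{-e_t}$. On $W_t$, every live path from the winning seed to $v$ uses $e_t$. With $p_t=p_{e_t}$, define

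$$\lambda_t=p_t(1-p_t),\qquad d_t=\mathbb E[D_{e_t}g\mid\mathcal F_{t-1}],\qquad a_t={\Pr}_t^1[W_t],\qquad \Lambda=\mathbb E\sum_t\lambda_td_ta_t .$$

Sums run over the steps performed. The exploration determines $g$, and martingale increments are orthogonal. Hence every bounded random variable $Z$ satisfies

$$\operatorname{Cov}(Z,g)=\mathbb E\sum_t\lambda_td_t\,(\mathbb E_t^1Z-\mathbb E_t^0Z).\tag{1}$$

### 4.2 Properties of the Exploration

The quantity $\Lambda$ bounds what is lost when the seeds are chosen independently of $\omega$.

**Lemma 1.** $\mathbb E[x(R)e^{-y(R)}]\ge q(1-\mathbb Eg)-\Lambda$.

*Proof.* Run the rule on edge states $\phi$. Let $C(\phi,\omega)$ count the indices $i$ for which the $i$-th seed has an $\omega$-live path to $v$ that avoids $A_{i-1}$. At *stage $t$*, we explore $\omega$ for $t$ steps or until the exploration stops, copy the revealed states into $\phi$, and sample the rest of $\phi$ independently. Let $n_t=\mathbb E[C(\phi,\omega)(1-g(\omega))]$ at stage $t$.

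At stage $0$, $\phi$ and $\omega$ are independent, so $n_0\le\mathbb E[x(R)e^{-y(R)}]$. At the last stage they have the same set $R$, and $C$ is the indicator of winning. Thus

$$n_{\rm last}=q(1-\mathbb Eg)-\operatorname{Cov}(\mathbf 1_{\rm win},g).\tag{2}$$

Now condition on $\mathcal F_{t-1}$. Let $\Gamma_{jl}$ be the mean of $C(1-g)$ when $\phi(e_t)=j$ and $\omega(e_t)=l$. Passing from stage $t-1$ to stage $t$ adds $\lambda_t(\Gamma_{11}+\Gamma_{00}-\Gamma_{10}-\Gamma_{01})$.

The terms of $C$ with $u_t\notin A_{i-1}$ do not depend on $\phi(e_t)$, so they cancel. Let $C^+$ count the other terms. If $\phi(e_t)=1$, then $C^+=0$, because $v$ is active whenever $u_t$ is. If $\phi(e_t)=0$, then $C^+$ does not depend on $\omega(e_t)$, because its paths avoid $u_t$. So the amount added is $\lambda_t\mathbb E[C^+D_{e_t}g]$, evaluated with $\phi(e_t)=0$.

Let $X$ contain each node $u$ independently with probability $1-e^{-y(u)}$. Let $K$ be the set reachable from $X$ in $\omega$ without $e_t$. Then $D_{e_t}g=\Pr_X[u_t\in K,\ v\notin K]$. Fix the run on $\phi$, and condition on $X$ and on a value of $K$ with $v\notin K$. A path counted by $C^+$ cannot meet $K$, and the edges with tails outside $K$ keep their law. So this conditioning does not increase the mean of $C^+$, and

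$$\mathbb E[C^+D_{e_t}g]\le b_td_t,\qquad\text{where } b_t=\mathbb E[C^+].$$

Given the run up to the choice of the $i$-th seed, the edges other than $e_t$ with tails outside $A_{i-1}$ have the same law in $\phi$ and $\omega$. Hence $b_t$ is the $\Pr_t^0$-probability that the rule wins after $u_t$ has already become active.

Compare the runs with $e_t$ live and dead, keeping everything else equal. They agree until $u_t$ or $v$ becomes active. The event $W_t$ holds in the live run exactly when the dead run activates $u_t$ while $v$ stays inactive. Otherwise, both runs win or both lose. Therefore

$$a_t=b_t+{\Pr}_t^1[\text{win}]-{\Pr}_t^0[\text{win}].$$

We have shown $n_0\ge n_{\rm last}-\mathbb E\sum_t\lambda_td_tb_t$. The lemma follows from (1) and (2). ∎

To bound $\Lambda$ by induction, we isolate the part of $R$ that lies behind one edge.

**Definition 3 (Inner Instance).** Let $\xi=R^{-e_s}$, and suppose that $e_s$ is live and $u_s\notin\xi$. Condition on $\mathcal F_s$, on $\xi$, and on all edges with an endpoint in $\xi$. The inner instance has graph $H-\xi$, target $u_s$ and weights $y$. Its rule follows the original rule, and stops when that rule activates $u_s$ or is about to pick a node of $\xi$. Its exploration consists of the later steps that reveal edges of $H-\xi$. Its quantities carry a prime.

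This is a valid instance. The conditioning involves no edge of $H-\xi$. Every edge entering $\xi$ other than $e_s$ is dead, so cascades stay in $H-\xi$ until the rule stops. For the same reason, $T\setminus\xi$ evolves as an exploration from $u_s$. The inner rule wins exactly on $W_s$, and $R=\xi\cup R'$. In particular,

$$D_{e_s}g=e^{-y(\xi)}g'.\tag{3}$$

**Lemma 2.** Let $s<t$ and $W=W_s\cap W_t$. On $W$, the edge $e_t$ belongs to $H-\xi$ and the inner event $W'_t$ holds. Moreover,

$$d_t\,{\Pr}_t^1[W]\le\mathbb E_t^1\big[\mathbf 1_W\,e^{-y(\xi)}d'_t\big].$$

*Proof.* On $W$, a simple live path from the winning seed to $v$ uses $e_t$ before $e_s$, since $z_s$ is joined to $v$ by edges revealed before step $s$. The seed is outside $\xi$ and reaches $u_t$ and $z_t$ without $e_s$, so both nodes are outside $\xi$. Every inner live path from the seed to $u_s$ extends to $v$ by edges revealed up to step $s$, so it contains $e_t$. This proves the first statement.

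For the inequality, work under $\Pr_t^1$ and assume that $e_s$ is live. Reveal $\xi$ by a second exploration from $v$ in $H-e_s$, stopping early if it reaches $z_t$. Consider the conditional expectations of $\mathbf 1_W$ and $D_{e_t}g$ along this exploration. They change only when it reveals an edge $e=(u,z)$ whose state is not yet fixed. At that moment, $z$ has a known live path to $v$ avoiding $e$ and $e_t$. We claim that switching $e$ from live to dead decreases neither $D_{e_t}g$ nor $\mathbf 1_W$.

While $e$ is live, a node of $R\setminus R^{-e_t}$ cannot reach $u$ without $e_t$. So it reaches $u_t$ without $e$, and the revealed path from $z_t$ to $v$ also avoids $e$. The switch therefore removes no node from $R\setminus R^{-e_t}$, and it adds none to $R^{-e_t}$. This proves the claim for

$$D_{e_t}g=e^{-y(R^{-e_t})}\big(1-e^{-y(R\setminus R^{-e_t})}\big).$$

Suppose that $W$ holds with $e$ live. Since $u\in R$, the rule has not seen $e$ when it picks the winning seed. After the switch it picks the same seeds up to that one. The earlier seeds remain outside $R$. The winning seed remains in $R$ by the preceding paragraph, and it remains outside $R^{-e_s}$ and $R^{-e_t}$. So $W$ still holds.

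The two martingales thus have increments of the same sign, and the expected product of their final values is at least $d_t\Pr_t^1[W]$. The first final value is zero unless $u_t,z_t\notin\xi$. In that case the inner instance is defined, and the second final value is $e^{-y(\xi)}d'_t$. ∎

**Lemma 3.** $\Lambda\le27\sqrt{qS}$, where $S=\mathbb E[g^2]$.

*Proof.* We use induction on the number of nodes, over all rules, weights and explorations. If there is one node or $qS=0$, then $\Lambda=0$.

Put $\ell_t=(1-p_t)d_t\mathbf 1_{W_t}$ and $L=\sum_t\ell_t$. Then $\mathbb EL=\Lambda$, and $L=0$ unless the rule wins. Let

$$M_t=\mathbb E[g^2\mid\mathcal F_t],\qquad M_t^j=\mathbb E_t^j[g^2],\qquad \Delta_t=M_t^1-M_t^0 .$$

Since $g$ is nonnegative and increasing, $d_t^2\le\mathbb E[(D_{e_t}g)^2\mid\mathcal F_{t-1}]\le\Delta_t$.

We apply Lemma 2, then the induction hypothesis, then the Cauchy–Schwarz inequality with (3). Inner quantities are read as zero when $u_s\in\xi$. This gives

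$$\mathbb E_s^1\Big[\mathbf 1_{W_s}\sum_{t>s}\ell_t\Big]\le\mathbb E_s^1\big[e^{-y(\xi)}\Lambda'\big]\le27\,\mathbb E_s^1\big[e^{-y(\xi)}\sqrt{q'S'}\big]\le27\sqrt{a_s\Delta_s}.\tag{4}$$

Also $\mathbb E_s^1[\ell_s]\le d_sa_s\le\sqrt{a_s\Delta_s}$.

Let $\tau=4S/q$ and $Z=\sqrt{\tau+\max_tM_t}$. On $W_s$ we have $Z^2\ge\tau+M_s^1$. Expanding $L^2=\sum_s\ell_s(\ell_s+2\sum_{t>s}\ell_t)$ and using (4),

$$\mathbb E[L^2/Z]\le55\,\mathbb E\sum_s\lambda_sd_s\sqrt{\frac{a_s\Delta_s}{\tau+M_s^1}}\le55\sqrt{\Lambda J},\qquad J=\mathbb E\sum_s\frac{\lambda_sd_s\Delta_s}{\tau+M_s^1}.$$

With $I=\mathbb E[Z\mathbf 1_{\rm win}]$, the Cauchy–Schwarz inequality gives $\Lambda^2\le I\cdot\mathbb E[L^2/Z]$. Hence

$$\Lambda^3\le55^2I^2J.\tag{5}$$

By Doob's inequality, $\Pr[\max_tM_t\ge h]\le S/h$ for every $h>0$. Integrating the resulting bound on the quantiles over an event of probability $q$,

$$I\le\int_0^q\sqrt{\tau+S/u}\,du=\sqrt{qS}\,\big(\sqrt5+\tfrac12\operatorname{arsinh}2\big)\le3\sqrt{qS}.$$

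On $[M_s^0,M_s^1]$, the second derivative of $\ln(\tau+\cdot)$ is at most $-(\tau+M_s^1)^{-2}$. So step $s$ lowers the conditional mean of $\ln(\tau+M)$ by at least $\lambda_s\Delta_s^2/(2(\tau+M_s^1)^2)$. The total expected decrease is at most $\ln(1+S/\tau)\le S/\tau$. By (1), $\mathbb E\sum_s\lambda_sd_s^2=\operatorname{Var}g\le S$. The Cauchy–Schwarz inequality now gives

$$J\le\sqrt{S\cdot2S/\tau}=\sqrt{qS/2}.$$

Substituting in (5), $\Lambda^3\le(55^2\cdot9/\sqrt2)(qS)^{3/2}\le27^3(qS)^{3/2}$. ∎

**Theorem 1.** For every graph, target, seeding rule and $\delta>0$,

$$\mathbb E\big[1-e^{-\delta x(R)}\big]\ge\delta(1-366\delta)\,q.$$

*Proof.* Take $y=\delta x$ and $h=\mathbb Eg$. We have $g-y(R)e^{-y(R)}=g+(1-g)\ln(1-g)\ge g^2/2$. By Lemmas 1 and 3,

$$h\ge\delta q(1-h)-27\delta\sqrt{qS}+S/2\ge\delta q(1-h)-364.5\,\delta^2q.$$

If $h\ge\delta q$, we are done. Otherwise $h<\delta$, and the bound follows. ∎

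## 5 Algorithm and Theoretical Analysis

In this section, we turn Theorem 1 into a policy for Problem 1.

### 5.1 Batched Poisson Policy

Let $\psi$ be the observations so far, $A$ the active set, and $G(\psi)$ the subgraph on the inactive users. Let $\mathcal T$ be the set of unexecuted trials of these users. Form $H(\psi)$ by adding to $G(\psi)$ a node for each trial $\langle u,i\rangle\in\mathcal T$, with a single edge to $u$ of probability $\beta_u$. Given $\psi$, the edges of $H(\psi)$ are independent with their original probabilities.

Let $R_v$ be the set of nodes with a live path to $v$ in $H(\psi)$. For $y\in\mathbb R_+^{\mathcal T}$, extended by zero to the users, define

$$F(y)=\sum_{v\in V\setminus A}\mathbb E\big[1-e^{-y(R_v)}\big],\qquad P_\delta=\{y\in[0,1]^{\mathcal T}:c\cdot y\le\delta k\}.$$

The function $F$ is concave. It is the expected gain from selecting each trial $t$ independently with probability $1-e^{-y(t)}$.

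**Algorithm 1: BatchedPoisson $(G,k,\boldsymbol b,c,r)$.** Repeat the following $r$ times.

1. Find $y\in P_{1/r}$ that maximizes $F$.
2. Select each $t\in\mathcal T$ independently with probability $1-e^{-y(t)}$.
3. For each user with $j$ selected trials, put her next $j$ trials in the batch.
4. Execute the batch, observe the feedback, and update $\psi$.

Step 3 preserves the law of the outcome and does not increase the cost. Given any history, the expected cost of a round is at most $c\cdot y\le k/r$. So the policy is feasible.

### 5.2 Theoretical Analysis

Let $A^*$ be the final active set of $\pi^*$, run on the same realization with independent randomness.

**Lemma 4.** For $0<\delta\le1$, we have $\max_{P_\delta}F\ge\delta(1-366\delta)\,\mathbb E[\,|A^*\setminus A|\mid\psi\,]$.

*Proof.* Condition on $\psi$. Every edge from $A$ to $V\setminus A$ is dead, and every executed trial of an inactive user has failed. So $A^*\setminus A$ is the set of users reached in $H(\psi)$ from the trials of $\mathcal T$ that $\pi^*$ executes.

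Whatever $\pi^*$ sees outside $H(\psi)$ is fixed by $\psi$ or independent of $H(\psi)$, and can be treated as private randomness. Thus $\pi^*$ induces a seeding rule on $H(\psi)$. Its marginals satisfy $c\cdot x\le k$, because $\pi^*$ is feasible for every realization. Hence $\delta x\in P_\delta$. Sum Theorem 1 over $v\in V\setminus A$. ∎

**Theorem 2.** Let $r\ge366$. Suppose that, given any history, step 1 returns $y\in P_{1/r}$ with $\mathbb EF(y)\ge(1-\zeta)\max_{P_{1/r}}F$. Then Algorithm 1 is a feasible $r$-round policy $\pi$ with

$$f_{avg}(\pi)\ge\big(1-e^{-(1-\zeta)(1-366/r)}\big)f_{avg}(\pi^*).$$

*Proof.* Let $f_i$ be the expected spread after $i$ rounds, and let $\chi=(1-\zeta)(1-366/r)/r$. Since $|A^*\setminus A|\ge|A^*|-|A|$, Lemma 4 gives $f_{i+1}-f_i\ge\chi(f_{avg}(\pi^*)-f_i)$. Hence $f_{avg}(\pi^*)-f_r\le e^{-r\chi}f_{avg}(\pi^*)$. ∎

**Remark 1.** With unit costs and an integer $k\ge r\ge732$, the budget can be kept in every run. Give the rounds integer budgets $k_i\le2k/r$ that sum to $k$, and use $P_{k_i/k}$. Replace step 2 by randomized pipage rounding [1] of the vector $1-e^{-y}$. This selects at most $k_i$ trials and, by submodularity, does not lower the expected gain. The proof then gives Theorem 2 with $732$ in place of $366$.

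## 6 Solution Framework by Sampling

Step 1 cannot evaluate $F$ exactly, so we maximize an estimate of it.

### 6.1 Sampling Technique

Fix $\eta\in(0,1/4)$, and let $n'$ be the number of inactive users. A random reverse reachable set of $G(\psi)$ consists of the users that reach a uniformly chosen user in a fresh sample of the edges [3]. Draw $\lceil3n\eta^{-2}\ln(4n/\eta)\rceil$ such sets.

Let $\hat\sigma(U)$ be $n'$ times the fraction of these sets that meet $U$. It is an unbiased estimate of the spread $\sigma(U)$ in $G(\psi)$. Let $U_y$ be the random set of users with a selected and successful trial. Then $F(y)=\mathbb E\sigma(U_y)$, and we put $\hat F(y)=\mathbb E\hat\sigma(U_y)$.

A sampled set is missed by $U_y$ with probability $\prod(1-\beta_u(1-e^{-y(\langle u,i\rangle)}))$, where the product runs over the remaining trials of its users. So $\hat F$ and its gradient can be computed exactly. We maximize $\hat F$ by the method of Frank and Wolfe [10].

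**Algorithm 2: SampledBatch $(\psi,\eta)$.** Draw the sets above, and let $y=0$ and $\nu=\eta/(2N(N+1))$. Repeat the following $\lceil\nu^{-1}\ln(2/\eta)\rceil$ times, then return $y$.

1. Find $z\in P_{1/r}$ maximizing $\nabla\hat F(y)\cdot z$. This is a fractional knapsack problem.
2. Set $y:=(1-\nu)y+\nu z$.

### 6.2 Theoretical Analysis and Time Complexity

**Lemma 5.** Algorithm 2 returns $y$ with $\mathbb EF(y)\ge(1-4\eta)\max_{P_{1/r}}F$.

*Proof.* Since $\sigma(U)\ge|U|$, Chernoff's bound gives $\Pr[|\hat\sigma(U)-\sigma(U)|>\eta\sigma(U)]\le2(\eta/4n)^{|U|}$. The sum over nonempty $U$ is at most $\eta$. So with probability at least $1-\eta$, we have $(1-\eta)F\le\hat F\le(1+\eta)F$ everywhere.

Let $\hat F^*=\max_{P_{1/r}}\hat F$. Conditioning on which trials would succeed shows that $\hat F$ is a nonnegative combination of functions $1-e^{-y(Q)}$ with $Q\subseteq\mathcal T$. We have $(z(Q)-y(Q))^2\le z(Q)^2+y(Q)^2$, and $a^2\le N(N+1)(1-e^{-a})$ for $0\le a\le N$. So the second derivative of $\hat F$ along the segment from $y$ to $z$ is at least $-2N(N+1)\hat F^*$.

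By concavity, one iteration turns an error $\Delta=\hat F^*-\hat F(y)$ into at most $(1-\nu)\Delta+\nu^2N(N+1)\hat F^*$. The final error is therefore at most $\eta\hat F^*$. The total factor is $(1-\eta)^3/(1+\eta)\ge1-4\eta$. ∎

**Theorem 3.** For every $\varepsilon\in(0,1)$, there is a feasible policy $\pi$ with $\lceil732/\varepsilon\rceil$ rounds such that

$$f_{avg}(\pi)\ge(1-e^{-1+\varepsilon})f_{avg}(\pi^*).$$

It uses a number of arithmetic operations, including exponentials, that is polynomial in $n$, $m$, $N$ and $1/\varepsilon$.

*Proof.* Use Algorithm 2 with $\eta=\varepsilon/8$ as step 1 of Algorithm 1. Theorem 2 applies with $\zeta=\varepsilon/2$, and $(1-\varepsilon/2)^2\ge1-\varepsilon$. The sample size, the number of iterations and the work per iteration are all polynomial. ∎

## 7 The Lower Bound

In this section, we show that a loss of order $1/r$ is unavoidable. The instance combines two obstacles. Covering users without overlap requires following a long random path, which $r$ rounds cannot do. Moreover, effort spent on a user is partly wasted until the state of a certain edge has been seen.

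### 7.1 The Construction

Fix $r$ and a small rational $\alpha>0$. Throughout, $o(1)$ refers to $\alpha\to0$ and is uniform over policies. Put

$$\gamma=\alpha^2,\qquad D=\lfloor\tfrac12\alpha^{-2}\ln(1/\alpha)\rfloor,\qquad w_i=\gamma(1-\gamma)^{i-1},\qquad k=\lceil1/(\alpha w_D)\rceil,\qquad M=\lceil k^2/\alpha^3\rceil.$$

Then choose a sufficiently large even integer $J$.

A *position* is a vertex of the complete $M$-ary tree of depth $D$. A *labeling* $(X,Y)$ gives two bits $X_s,Y_s$ to each non-root position $s$. In a random labeling, all bits are independent, with $\Pr[X_s=1]=\gamma$ and $\Pr[Y_s=1]=\alpha$. Ancestors are always proper and exclude the root.

- A labeling is *fresh at $s$* if no ancestor of $s$ has $X=1$.
- It is *pending at $s$* if some ancestor has $X=1$, and no position strictly between the first such ancestor and $s$ has $Y=1$.

A *pattern* $\Pi$ assigns to each vector $X$ a set $\Pi(X)\subseteq[J]$ of size $J/2$. The network has four kinds of nodes.

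1. **Audience.** There are users of each type $(X,Y,j)$ with $j\in[J]$, in numbers proportional to the probability of $(X,Y)$. They make up at least a $1-\alpha$ fraction of all nodes.
2. **Gates.** For each $(X,j)$, there is an edge of probability $1/2$ between two new nodes, called gate $(X,j)$. Its head points to all users of the types $(X,\cdot,j)$.
3. **Hubs.** There is a hub $(s,\Pi)$ for each non-root position and each pattern. It points to the tail of gate $(X,j)$ if $X$ is fresh at $s$ and $X_s=1$. It points directly to the users of type $(X,Y,j)$ if $(X,Y)$ is pending at $s$, $Y_s=1$ and $j\in\Pi(X)$.
4. **Tickets.** For each position $s$ of depth $i-1<D$ and each pattern, there are $k$ tickets $(s,\Pi)$. Each has an edge of probability $1/(kMw_i)$ to the hub $(s',\Pi)$, for every child $s'$ of $s$.

All other edges have probability $1$. Tickets have $\boldsymbol b=1$, $\beta=1$ and cost $1$. All other nodes have $\boldsymbol b=0$. The budget is $k$. A live edge leaving a seeded ticket is a *firing* at the position of its hub.

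### 7.2 Theoretical Analysis

**Lemma 6.** A feasible sequential policy activates an expected $1-o(1)$ fraction of the audience.

*Proof.* Start at the root. At position $s$, choose $\Pi$ so that $\Pi(X)$ contains as many observed dead gates of $X$ as possible, for every $X$. Seed tickets $(s,\Pi)$ until one fires, and move to a fired child. Stop at depth $D$ or after $k$ tickets.

The number of tickets needed for step $i$ is geometric with mean at most $kw_i/(1-\alpha)$. Since $(1-\gamma)^D=(1+o(1))\sqrt\alpha$, the total has mean at most $k(1-(1-o(1))\sqrt\alpha)$. Its variance is $O(k^2\alpha^2)$. By Chebyshev's inequality, depth $D$ is reached with probability $1-o(1)$.

On any full path, a random labeling has an $X$-bit equal to $1$ and a later $Y$-bit equal to $1$ with probability $1-o(1)$. A user with such a labeling is activated if her gate is live, or if it is dead and belongs to the pattern. The expected fraction of gates that are dead and left out is $O(J^{-1/2})$. ∎

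Now fix a feasible $r$-round policy. Number its firings by $h$. Let $s_h$, $\Pi_h$ and $\rho_h$ be the position, pattern and round of firing $h$, and put $\mu=\sum_hw_{\operatorname{depth}(s_h)}$. Each ticket contributes $1/k$ in expectation, so $\mathbb E\mu\le1$.

Call a run *regular* if the following hold.

- **(a)** The fired positions are distinct, and each has fewer than $r$ fired ancestors.
- **(b)** Every $X$ has at least $(1/2-\alpha)J$ dead gates. If these gates are unobserved before round $\rho_h$, then $\Pi_h(X)$ contains at most a $1/2+\alpha$ fraction of the dead ones.

**Lemma 7.** A run is regular with probability $1-o(1)$.

*Proof.* By Markov's inequality, truncating the policy at $k/\alpha$ tickets changes the run with probability at most $\alpha$. Consider the truncated policy. Its expected number of firings is at most $k/\alpha$.

Take a ticket, and a firing of another ticket in the same round or an earlier one. The first ticket fires at that position or at one of its ancestors with probability at most $1/M$. Such a coincidence therefore has total probability at most $(k/\alpha)^2/M\le\alpha$. Without one, fired positions are distinct and their rounds strictly increase down every path. This gives (a).

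A pattern chosen before the gates of $X$ are observed is independent of them. The number of vectors $X$ and the bound $k/\alpha$ do not depend on $J$. So (b) follows for large $J$ from Chebyshev's inequality and a union bound. ∎

**Lemma 8.** In a regular run, the inactive fraction of the audience is at least

$$\frac{2-\mu}{e}+\frac{0.0016}{r}-o(1)(1+\mu).$$

*Proof.* Fix the run. All expectations in this proof are over a random audience type.

*Removing the fired labels.* Let $\mathcal A$ denote the labels of the unfired positions. Let $F_h$ and $B_h$ indicate that the labeling is fresh and pending at $s_h$, respectively, when the labels of fired positions are replaced by zero. Both depend only on $\mathcal A$. If $s_h$ has $n_h$ unfired ancestors, then

$$\mathbb EF_h=(1-\gamma)^{n_h},\qquad \mathbb EB_h=\gamma\,\frac{(1-\gamma)^{n_h}-(1-\alpha)^{n_h}}{\alpha-\gamma}.$$

Together with (a), this gives

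$$\alpha\,\mathbb EB_h\le(1+o(1))\gamma\,\mathbb EF_h,\qquad \gamma\sum_h\mathbb EF_h=(1+o(1))\mu.\tag{6}$$

Firing $h$ reaches the gates of $X$ only if $F_hX_{s_h}=1$. It reaches a user directly only if $B_hY_{s_h}=1$ and $j\in\Pi_h(X)$, unless the first ancestor with $X=1$ is itself fired. For $s_h$ at depth $i$ and a fired ancestor at depth $l$, this exception has probability at most $w_l(1-\alpha)^{i-l-1}\alpha\le2\alpha w_i$. So the exceptions affect at most a $2r\alpha\mu$ fraction of the audience, and we disregard these direct edges.

*Averaging over the gates.* Let $\rho$ be the first round with a firing such that $F_hX_{s_h}=1$, or $\infty$ if there is none. Given $X$ and $\mathcal A$, a user with index $j$ escapes the remaining direct edges with probability at least $(1-\alpha)^{\sum_hB_h\mathbf 1[j\in\Pi_h(X)]}$.

If $\rho=\infty$, we average this over all $j$. Otherwise, we average it over the dead gates and use (b) for the firings with $\rho_h\le\rho$. By Jensen's inequality, the inactive fraction is at least $\mathbb EU-o(1)(1+\mu)$, where

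$$U=2^{-\mathbf 1[\rho<\infty]}\exp\Big(-\alpha'\sum_hB_h\big(1-\tfrac12\mathbf 1[\rho_h\le\rho]\big)\Big),\qquad\alpha'=-(1+2\alpha)\ln(1-\alpha).$$

*The cost of delayed feedback.* For $1\le i\le r$, put

$$a_i=-\tfrac12\ln(1-\gamma)\sum_{h:\rho_h=i}F_h,\qquad\theta_i=e^{-a_1-\dots-a_i},$$

and let $\theta_0=1$. Then $\Pr[\rho>i\mid\mathcal A]=\theta_i^2$, so $\frac12\Pr[\rho=i\mid\mathcal A]=\int_{\theta_i}^{\theta_{i-1}}u\,du$. It follows that

$$\mathbb E[U\mid\mathcal A]=\int_0^1\max(u,\theta_r)\exp\Big(-\alpha'\sum_hB_h\big(1-\tfrac12\mathbf 1[u\le\theta_{\rho_h-1}]\big)\Big)du .$$

We have $\int_0^1\ln\max(u,\theta_r)\,du=\theta_r-1$. With $Q_h=1-\theta_{\rho_h-1}/2$, Jensen's inequality gives

$$-\ln\mathbb EU\le\mathbb E[1-\theta_r]+\alpha'\sum_h\mathbb E[B_hQ_h].\tag{7}$$

The variable $Q_h$ is a nonincreasing function of the unfired $X$-bits. The indicator $B_h$ depends only on the unfired ancestors of $s_h$, and $F_h=1$ sets all their $X$-bits to zero. Hence $\mathbb E[B_hQ_h]\le\mathbb EB_h\cdot\mathbb E[Q_h\mid F_h=1]$. By (6), the last term of (7) is at most $(1+o(1))\,\mathbb E\sum_ia_i(2-\theta_{i-1})$.

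Also $1-\theta_r=\sum_i\theta_{i-1}(1-e^{-a_i})$. So, for a suitable $\mu'=(1+o(1))\mu$ with $\mu'\ge\alpha'\sum_h\mathbb EB_h$,

$$-\ln\mathbb EU\le\mu'-\mathbb E\sum_{i=1}^r\theta_{i-1}(a_i-1+e^{-a_i}).$$

Since $a-1+e^{-a}\ge(1-e^{-a})^2/2$, the last sum is at least

$$\tfrac12\sum_{i=1}^r(\theta_{i-1}-\theta_i)^2\ge\frac{(1-\theta_r)^2}{2r}.$$

Let $d=\mathbb E[1-\theta_r]$. We obtain

$$\mathbb EU\ge e^{-\mu'+d^2/(2r)}.\tag{8}$$

Keeping only the event $\rho=\infty$ in the definition of $U$ gives a second bound:

$$\mathbb EU\ge\mathbb E\big[\theta_r^2e^{-\alpha'\sum_hB_h/2}\big]\ge e^{-\mu'/2}-2d.\tag{9}$$

Finally, we compare $\mathbb EU$ with $(2-\mu')/e$, the tangent to $e^{-\mu'}$ at $1$.

1. If $|\mu'-1|>0.1$, then (8) exceeds the tangent by at least $0.0017$.
2. If $|\mu'-1|\le0.1$ and $d\ge0.1$, then (8) exceeds it by at least $0.005e^{-1.1}/r\ge0.0016/r$.
3. If $|\mu'-1|\le0.1$ and $d<0.1$, then $e^{-\mu'/2}-e^{-\mu'}\ge0.23$, so (9) exceeds it by at least $0.03$. ∎

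**Theorem 4.** For every $r\ge1$, there is an instance with unit costs on which every feasible $r$-round policy $\pi$ satisfies

$$f_{avg}(\pi)\le\Big(1-\frac1e-\frac1{1000r}\Big)f_{avg}(\pi^*).$$

*Proof.* By Lemmas 7 and 8 and $\mathbb E\mu\le1$, the policy leaves an expected fraction at least $1/e+0.0016/r-o(1)$ of the audience inactive. By Lemma 6, the sequential optimum activates a $1-o(1)$ fraction. The nodes outside the audience are negligible, so it suffices to take $\alpha$ small enough. ∎

## 8 Conclusion

We have shown that the guarantee of Guo and Wu for Adaptive-IMMA can be kept with $O(1/\varepsilon)$ rounds of feedback, and that $\Omega(1/\varepsilon)$ rounds are necessary. The results are theoretical. The constants in the two bounds are far apart and have not been optimized, and our running time is a larger polynomial than that of the sampled greedy policy. Determining the coefficient of $1/r$ remains open.
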